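# Speed Versus Energy Growth for Block Triangular Splittings of Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We ask how fast a stationary iteration with a block triangular splitting can solve

$$(1)\qquad Ax=b,\qquad b\in R(A).$$

Here $A\ne0$ is Hermitian positive semidefinite (HPSD) of order $n$, and is partitioned into $k$ by $k$ blocks with square diagonal blocks. All matrices are complex. We write $N(A)$, $R(A)$, $A^*$ and $A^+$ for null space, range, adjoint and Moore–Penrose inverse. The spectral radius is $\rho$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

The iteration and its error matrix are

$$(2)\qquad x^{m+1}=x^m+B^+(b-Ax^m),\qquad T=I-B^+A .$$

The matrix $B$ is block lower triangular and otherwise arbitrary; it may be singular. This covers block Jacobi and block SOR, with any scalar or matrix relaxation parameters. It does not cover SSOR. We call $B$ *convergent* if (2) converges to a solution of (1) for all $b\in R(A)$ and all $x^0$.

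Schreiber [1982] extended the convergence theorem of Keller [1965] to singular $B$. Apart from inclusions between null spaces, his hypotheses are

$$(3)\qquad B+B^*\ \text{is HPSD}$$

and the stronger condition

$$(4)\qquad P\equiv B+B^*-A\ \text{is HPSD}.$$

He leaves the case of indefinite $P$ open. We determine, up to a constant factor, how much worst-case speed can be gained there.

To measure the failure of (4) we use the energy seminorm $\|x\|_A=(Ax,x)^{1/2}$, and let $\|T\|_A$ be the supremum of $\|Tx\|_A$ over $\|x\|_A=1$. Condition (4) gives $N(B^*)\subset N(A)$, hence $BB^+A=A$, and hence

$$\|x\|_A^2-\|Tx\|_A^2=(Py,y),\qquad y=B^+Ax .$$

So (4) implies $\|T\|_A\le1$. When $A$ and $B$ are nonsingular, the two conditions are equivalent.

**Definition:** The *gap* of the iteration is $\gamma(T)=1-\lim_m\|T^m\|_A^{1/m}$. For $M\ge1$, let

$$\Gamma_k(M)=\inf_A\ \sup\{\gamma(T):\ B\text{ block lower triangular},\ \|T\|_A\le M\}.$$

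The infimum is over nonzero HPSD matrices of all orders and all their $k$ by $k$ partitions.

Our main result is that for all $k\ge3$ and $M\ge1$,

$$(5)\qquad \min\Big\{1,\frac{M-1}{25\,k}\Big\}\ \le\ \Gamma_k(M)\ \le\ \min\Big\{1,\frac{45\,(M-1)}{k}\Big\}.$$

Thus, under (4), no choice of $B$ has a rate that is uniform in $A$. If one step may raise the energy by any fixed percentage, however small, there is a rate independent of the conditioning, the rank and the block sizes. Its best order is $1/k$. We also show that $1/k$ remains the best order when all the powers $\|T^m\|_A$ must stay below a fixed $K>1$.

The splittings behind the left side of (5) are generally dense below the diagonal, and may be complex when $A$ is real. They show that the right side is sharp; we do not offer an efficient way to compute them.

Conditions for convergence in the energy seminorm were developed by Lee, Wu, Xu and Zikatanov [2006] and by Frommer, Nabben and Szyld [2008]. Park and Xu [2025] give sharp estimates of $\|T\|_A$ for a given method. Oswald [1994] and Sun and Ye [2021] construct matrices on which SOR and Gauss–Seidel, respectively, are slow. Our examples apply to every triangular $B$, even one designed with full knowledge of $A$.

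In the other direction, it is well known that a block LU factor of a nonsingular $A$ makes $T$ nilpotent; see Murphy, Golub and Wathen [2000] and Ipsen [2001]. That choice gives no uniform bound on the energy growth. Already for $A=\begin{bmatrix}1&c\\c&1\end{bmatrix}$ and $B=\begin{bmatrix}1&0\\c&1-c^2\end{bmatrix}$, with $0<c<1$, it has $\|T\|_A=c/\sqrt{1-c^2}$. We obtain termination in $k$ steps with $\|T\|_A\le25k$ for every HPSD matrix. We know of no earlier bound of this kind.

We use one result without proof, the finite-dimensional case of Arveson's distance formula.

**Theorem 1 (Arveson [1975]):** Let $U$ be a $k$ by $k$ block matrix. Let $U^{(j)}$ be its submatrix in block rows $1,\dots,j$ and block columns $j+1,\dots,k$. The minimum of $\|U-Z\|$ over block lower triangular $Z$ is $\max_{1\le j<k}\|U^{(j)}\|$.

## 2. Main Results

We first restate the choice of $B$ as a problem about two chains of subspaces. We solve that problem by a small change of inner product, and obtain the fast splittings. We then give matrices for which no splitting does essentially better.

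**Lemma 0:** Let $A=V^*V$, where $V$ is $r$ by $n$ and has rank $r$. Put $Y=VB^+V^*$. Then

$$\|T^m\|_A=\|(I-Y)^m\|,\qquad \gamma(T)=1-\rho(I-Y).$$

The matrix $B$ is convergent if and only if $\gamma(T)>0$. In that case $1-\gamma(T)$ is the largest modulus of an eigenvalue of $T$ other than $1$.

**Proof:** The formulas hold because $\|x\|_A=\|Vx\|$, $VT=(I-Y)V$, and $V$ is onto. Convergence implies $VT^m\to0$, so $\rho(I-Y)<1$. Conversely, if $\rho(I-Y)<1$, then $AT^m\to0$ and

$$T^m=I-B^+V^*\sum_{i=0}^{m-1}(I-Y)^iV$$

has a limit. In this case $Y$ is nonsingular, and its eigenvalues are the nonzero eigenvalues of $B^+A$. QED

A *pair of $k$-flags* consists of two chains of subspaces

$$\mathbb C^r=X_0\supset X_1\supset\dots\supset X_k=\{0\},\qquad \mathbb C^r=W_0\supset W_1\supset\dots\supset W_k=\{0\},$$

with $\dim X_j=\dim W_j$. The inclusions need not be strict. A matrix $Y$ is *admissible* if $YX_j\subset W_j$ for all $j$.

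**Lemma 1:** With $A$ and $V$ as above, there is a pair of $k$-flags such that every nonsingular admissible $Y$ equals $VB^+V^*$ for some block lower triangular $B$ of rank $r$.

**Proof:** Select $r$ independent columns of $V$, in their original order, to form a nonsingular matrix $V_0$. Let $F_j\subset\mathbb C^r$ be spanned by the selected coordinates that belong to blocks $j+1,\dots,k$. Put

$$X_j=(V_0^*)^{-1}F_j,\qquad W_j=V_0F_j .$$

If $Y$ is nonsingular and admissible, then $H_0=V_0^{-1}Y(V_0^*)^{-1}$ preserves every $F_j$. So $H_0$ and $H_0^{-1}$ are block lower triangular. Let $B$ equal $H_0^{-1}$ in the selected rows and columns, and zero elsewhere. Then $B^+$ is obtained from $H_0$ in the same way, and $VB^+V^*=V_0H_0V_0^*=Y$. QED

The next lemma is a restricted range inequality of Mhaskar and Saff [1984]. We include a short proof.

**Lemma 2:** Let $p\neq0$ be a complex polynomial of degree at most $k$, and let $\varepsilon>0$. Every point at which $\phi(s)=|p(s)|\exp(-ks^2/\varepsilon^2)$ attains its maximum over the real line lies in $[-\varepsilon,\varepsilon]$.

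**Proof:** Put $s(u)=\varepsilon(u+u^{-1})/2$. The function

$$q(u)=u^{-k}\,p(s(u))\,\exp\big(-k(1+u^{-2})/2\big)$$

is analytic for $|u|\ge1$, including infinity. On $|u|=1$ we have $|q(u)|=\phi(s(u))$. Hence $|q(u)|\le\max\phi$ for $|u|\ge1$. For $u=\pm e^t$ with $t>0$,

$$\phi(s(u))=|q(u)|\exp\big(kt-\tfrac k2\sinh 2t\big)<\max\phi .\qquad\text{QED}$$

The main step is to make all the pairs $X_j,W_j$ far from orthogonal at once. Our proof maximizes a product and then moves the maximizer around a complex circle. This idea is taken from the complex plank theorem of Ball [2001], as proved by Ortega-Moreno [2021]; see also Glazyrin, Karasev and Polyanskii [2023]. Here the unknown matrix must be Hermitian, so the variation is not analytic. The nesting of the subspaces will control the resulting error.

**Lemma 3:** Let a pair of $k$-flags and $0<\varepsilon<1$ be given. There is a Hermitian $G$, with $\|G-I\|\le\varepsilon$, for which the following holds in the inner product $(x,y)_G=(Gx,y)$. Each $X_j$ is complementary to $W_j^\perp$, and the projection $\Pi_j$ onto $X_j$ along $W_j^\perp$ satisfies

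$$(6)\qquad \|\Pi_j\|_G^2\le 55\,k/\varepsilon^2 .$$

**Proof:** Let the columns of $\hat X_j$ and $\hat W_j$ be bases of $X_j$ and $W_j$. For Hermitian $E$ define

$$\Phi(E)=\exp\big(-k\|E\|_F^2/\varepsilon^2\big)\prod_{j=1}^{k-1}\big|\det\big(\hat W_j^*(I+E)\hat X_j\big)\big| ,$$

where an empty determinant is $1$. As a polynomial on all complex matrices, the $j$th determinant is nonzero: take $I+E=\hat W_j\hat X_j^*$. A polynomial that vanishes on all Hermitian matrices vanishes identically, so $\Phi\not\equiv0$. Since $\Phi$ tends to zero at infinity, it has a positive maximum. Fix a maximizer $E$, and put $G=I+E$.

Let $Ev=s_0v$ with $\|v\|=1$, and replace $E$ by $E+(s-s_0)vv^*$ for real $s$. Each determinant is then affine in $s$, and the squared Frobenius norm is a constant plus $s^2$. By Lemma 2, $|s_0|\le\varepsilon$. Thus $\|E\|\le\varepsilon$, and $G$ is positive definite. No determinant vanishes at $E$, so the projections exist:

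$$\Pi_j=\hat X_j(\hat W_j^*G\hat X_j)^{-1}\hat W_j^*G .$$

Write $\Pi_j^\sharp$ for the $G$-adjoint of $\Pi_j$. It projects onto $W_j$ along $X_j^\perp$. Because the subspaces are nested,

$$(7)\qquad \Pi_i\Pi_j=\Pi_j\Pi_i=\Pi_i\qquad(i\ge j).$$

Let $L=\max_i\|\Pi_i\|_G$. We may assume $L>1$, so that the maximum occurs at an index $j$ with $1\le j<k$. Choose singular vectors $f\in W_j$ and $g\in X_j$, of unit $G$-norm, with

$$\Pi_jf=Lg,\qquad \Pi_j^\sharp g=Lf .$$

Then $L(g,f)_G=(\Pi_jg,g)_G=1$. Put

$$a_i=(\Pi_if,g)_G,\quad b_i=(\Pi_ig,f)_G,\quad c_i=(\Pi_if,f)_G,\quad d_i=(\Pi_ig,g)_G .$$

We have $|a_i|\le L$ and $a_j=L$.

If $i\le j$, then $\Pi_ig=g$ and $\Pi_i^\sharp f=f$, so $b_i=1/L$ and $c_i=d_i=1$. If $i\ge j$, then (7) gives $L\Pi_ig=\Pi_if$ and $L\Pi_i^\sharp f=\Pi_i^\sharp g$, so $c_i=d_i=a_i/L$ and $b_i=a_i/L^2$. In both cases

$$(8)\qquad |a_ib_i|\le1,\qquad |c_id_i|\le1 .$$

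Now let $F=(Gf)(Gg)^*$, so that $\|F\|_F\le1+\varepsilon<2$. Consider the Hermitian matrices

$$E_z=E+zF+\bar zF^*,\qquad |z|=t,\qquad t^2=\frac{\varepsilon^2}{20k}.$$

The mean of $\|E_z\|_F^2$ over this circle is $\|E\|_F^2+2t^2\|F\|_F^2$, which is at most $\|E\|_F^2+8t^2$. By the determinant formula for a rank-two update, passing from $E$ to $E_z$ multiplies the $i$th determinant by

$$h_i(z)=\det\begin{bmatrix}1+za_i&zd_i\\ \bar zc_i&1+\bar zb_i\end{bmatrix}.$$

We average the inequality $\log\Phi(E_z)\le\log\Phi(E)$ over the circle to get

$$(9)\qquad \sum_{i=1}^{k-1}\operatorname{mean}\,\log|h_i|\le 8kt^2/\varepsilon^2 .$$

To bound each mean from below, let $\nu$ be a root of largest modulus of the quadratic equation

$$(10)\qquad (\nu-1)(\nu-t^2a_ib_i)+t^2c_id_i\,\nu=0 .$$

The roots sum to $1+t^2(a_ib_i-c_id_i)$, and $t^2\le1/20$. So (8) gives $|\nu|\ge9/20$, and therefore $|\nu-t^2a_ib_i|\ge\frac89|\nu|$. By (10), $|\nu-1|\le\frac98t^2$, whence $\log|\nu|\ge-2t^2$. Equation (10) also shows that

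$$h_i(z)=\nu\,(1+za_i/\nu)(1+\bar zb_i/\nu)\qquad\text{on }|z|=t .$$

By Jensen's formula, $\log|1+\beta z|$ and $\log|1+\beta\bar z|$ both have mean $\max\{0,\log|\beta t|\}$. The mean of $\log|h_i|$ is therefore at least $\log|\nu|$, and also at least $\log|ta_i|$. We use the second bound for $i=j$ and the first for every other $i$. Then (9) yields

$$\log(tL)\le2kt^2+8kt^2/\varepsilon^2\le\tfrac12 .$$

Thus $L^2\le e/t^2=20ek/\varepsilon^2$, which implies (6). QED

We can now construct the splittings.

**Theorem 2:** Let $A\ne0$ be HPSD, with a $k$ by $k$ partition. Each of the following is achieved by some convergent, complex, block lower triangular $B$:

(i) $AT^k=0$ and $\|T\|_A\le25k$;

(ii) for a given $M>1$, $\ \|T\|_A\le M$ and $\gamma(T)=\min\{1,(M-1)/(25k)\}$;

(iii) for a given $0<\varepsilon<1$ and all $m\ge0$,

$$\|T^m\|_A^2\le\frac{1+\varepsilon}{1-\varepsilon}\Big(1-\frac{\varepsilon^2}{55k}\Big)^m .$$

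**Proof:** Take the flags of Lemma 1 and the inner product of Lemma 3. Orthogonality refers to that inner product, and $L=\max_j\|\Pi_j\|_G$. Every matrix $Z$ satisfies

$$(11)\qquad \|Z\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\,\|Z\|_G^2 .$$

For (i), take $\varepsilon=3/5$. Let $Q_j$ be the orthogonal projection onto $X_{j-1}\cap X_j^\perp$, and set

$$Y=\sum_{j=1}^k\Pi_{j-1}^\sharp Q_j .$$

If $x\in X_i$, only the terms with $j>i$ contribute to $Yx$, and they lie in $W_i$. So $Y$ is admissible.

The matrix $I-Y=\sum_j(I-\Pi_{j-1}^\sharp)Q_j$ maps $R(Q_j)$ into

$$X_{j-1}^\perp=R(Q_1)+\dots+R(Q_{j-1}).$$

Hence $(I-Y)^k=0$, and $Y$ is nonsingular.

For $y\in X_{j-1}$, the vectors $y$ and $(I-\Pi_{j-1}^\sharp)y$ are orthogonal, and their difference is $\Pi_{j-1}^\sharp y$. So $\|(I-\Pi_{j-1}^\sharp)y\|_G\le L\|y\|_G$. It follows that

$$\|(I-Y)x\|_G\le L\sum_j\|Q_jx\|_G\le L\sqrt k\,\|x\|_G .$$

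By (6) and (11), $\|I-Y\|\le2\cdot\frac53\sqrt{55}\,k<25k$. Lemmas 0 and 1 now give (i).

For (ii), put $s=\min\{1,(M-1)/(25k)\}$ and use $sY$ in place of $Y$. The matrix

$$I-sY=(1-s)I+s(I-Y)$$

has the single eigenvalue $1-s$. Its norm is at most $1+25ks\le M$.

For (iii), use the given $\varepsilon$. Let $x\in X_j$, and let $w$ be its orthogonal projection on $W_j$. Then $x=\Pi_jw$, so $\|w\|_G\ge\|x\|_G/L$, and

$$(12)\qquad \|x-w\|_G^2\le(1-L^{-2})\|x\|_G^2 .$$

Represent linear maps using an orthonormal basis adapted to the $X_j$ in the domain, and one adapted to the $W_j$ in the range. The admissible maps become the block lower triangular matrices. If $U$ represents the identity map, then (12) says that $\|U^{(j)}\|^2\le1-L^{-2}$.

By Theorem 1, some admissible $Y$ has $\|I-Y\|_G^2\le1-L^{-2}$. This $Y$ is nonsingular. Apply (11) to $(I-Y)^m$, and use (6) and Lemmas 0 and 1. QED

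We turn to the examples. For $k\ge3$ and $0<\tau\le k^{-1/2}$, let $A_\tau$ be the matrix of order $k$, with blocks of order one, given by

$$(A_\tau)_{ij}=1+\tau^2\big(\min(i,j)-1\big).$$

We have $A_\tau=V^*V$, where $V=\operatorname{diag}(1,\tau,\dots,\tau)\,U$ and $U$ is now the upper triangular matrix of ones. Thus $A_\tau$ is definite, and it tends to a matrix of rank one as $\tau\to0$.

Its largest eigenvalue lies between $k$ and $2k$. Its smallest lies between $\tau^2/4$ and $\tau^2/2$, as one sees from $\|U^{-1}\|\le2$ and the test vector $e_1-e_2$. So its condition number $\kappa$ satisfies

$$(13)\qquad 2k/\tau^2\le\kappa\le8k/\tau^2 .$$

By Lemma 0, a convergent $B$ for $A_\tau$ is nonsingular. If $B$ is lower triangular, so is $B^+=B^{-1}$.

**Lemma 4:** For this $V$, a matrix $H$ is lower triangular if and only if $Y=VHV^*$ satisfies

$$(14)\qquad Y_{ij}=\tau Y_{1j}\qquad(2\le i\le j\le k).$$

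**Proof:** The $(i,j)$ entry of $UHU^*$ is the sum of $H_{pq}$ over $p\ge i$, $q\ge j$. If $H$ is lower triangular and $i\le j$, the restriction $p\ge i$ excludes no nonzero term. The entry is then independent of $i$, which gives (14). The converse follows by counting dimensions, since (14) consists of $k(k-1)/2$ independent linear conditions. QED

**Theorem 3:** Let $k\ge3$ and $0<\tau\le k^{-1/2}$. For $A=A_\tau$, every convergent lower triangular $B$ satisfies

(i) $\displaystyle \gamma(T)\le\frac{45}{k}\Big((1+\tau\sqrt k)^2\,\|T\|_A-1\Big)$;

(ii) $\displaystyle \sup_{m\ge0}\|T^m\|_A\ge\tfrac15\exp\big(k\gamma(T)/3\big)$.

**Proof:** Write $\gamma=\gamma(T)$. Put $v=(0,1,\dots,1)^*$ and

$$S=I-\tau ve_1^*,\qquad S^{-1}=I+\tau ve_1^*,\qquad Z=S(I-Y)S^{-1}.$$

For $i,j\ge2$, the $(i,j)$ entry of $SYS^{-1}$ is $Y_{ij}-\tau Y_{1j}$. By (14), deleting the first row and column of $Z$ leaves a unit lower triangular matrix. In particular,

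$$1\le\|Z\|\le(1+\tau\sqrt k)^2\|T\|_A .$$

The eigenvalues $\lambda_i$ of $Z$ satisfy $|\lambda_i|\le1-\gamma$. By Cramer's rule,

$$(15)\qquad h(w)\equiv\big((wI-Z)^{-1}e_1,e_1\big)=\frac{(w-1)^{k-1}}{\prod_{i=1}^k(w-\lambda_i)} .$$

To prove (i), take any $\delta>\|Z\|-1$ and put $w=1+3\delta$. Let

$$y=(wI-Z)^{-1}e_1,\qquad \tilde y=(wI-Z^*)^{-1}e_1 .$$

Then $h(w)=(y,(wI-Z)y)=((wI-Z^*)\tilde y,\tilde y)$. So $\operatorname{Re}h(w)$ is at least $2\delta\|y\|^2$, and also at least $2\delta\|\tilde y\|^2$. Since $h'(w)=-(y,\tilde y)$, we get $|h'(w)|\le|h(w)|/(2\delta)$.

The logarithmic derivative of (15) now gives

$$\frac1{2\delta}\ \ge\ \Big|\frac{k-1}{w-1}-\sum_i\frac1{w-\lambda_i}\Big|\ \ge\ \frac{k-1}{3\delta}-\frac{k}{3\delta+\gamma}.$$

For $k\ge3$ this rearranges to

$$\gamma\le\frac{15\,\delta}{2k-5}\le\frac{45\,\delta}{k}.$$

Letting $\delta$ decrease to $\|Z\|-1$ proves (i).

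To prove (ii), call the supremum $K$. Since $e_1^*S=e_1^*$ and $\|S^{-1}e_1\|\le\sqrt2$, we have $|(Z^me_1,e_1)|\le\sqrt2K$. Expand $h(-2)$ in a Neumann series and compare with (15):

$$\sqrt2\,K\ \ge\ |h(-2)|\ \ge\ \frac{3^{k-1}}{(3-\gamma)^k}\ \ge\ \tfrac13e^{k\gamma/3}.\qquad\text{QED}$$

**Corollary:** Let $k\ge3$. Then (5) holds for every $M\ge1$. If the constraint $\|T\|_A\le M$ in the definition of $\Gamma_k$ is replaced by $\sup_m\|T^m\|_A\le K$, where $K>1$, the resulting worst-case gap lies between

$$\frac1{110\,k}\Big(\frac{K^2-1}{K^2+1}\Big)^2\qquad\text{and}\qquad\frac{3\log(5K)}{k}.$$

**Proof:** The left side of (5) follows from Theorem 2(ii), or from the choice $B=0$ when $M=1$. For the right side, let $\tau\to0$ in Theorem 3(i). Note that $\gamma(T)\le1$ always, and that $\gamma(T)\le0$ if $B$ is not convergent.

The last assertion follows from Theorem 2(iii), with $\varepsilon=(K^2-1)/(K^2+1)$, and from Theorem 3(ii). QED

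These obstructions do not all require extreme conditioning. Take $\tau=k^{-1/2}$, so that $\kappa\le8k^2$. Every triangular splitting of this matrix with convergence factor at most $1/2$ magnifies some error, at some step, by at least $e^{k/6}/5$.

Theorem 3 also has a version with singular diagonal blocks. Replace each entry of $A_\tau$ by a 2 by 2 block filled with that entry. If $B^+$ is block lower triangular, summing the entries in each of its blocks gives a lower triangular $H$ with $Y=VHV^*$. So (14) holds, and the proof is unchanged.

We next find what each of the hypotheses (3) and (4) costs on the smallest example. No bound on $\|T\|_A$ is assumed.

**Theorem 4:** Let $k=3$, $0<\tau\le3^{-1/2}$ and $A=A_\tau$, and let $B$ be lower triangular. If (3) holds, then $\gamma(T)\le160\,\tau$. If (4) holds, then $\gamma(T)\le32\,\tau^2$.

**Proof:** We may assume that $B$ is convergent. Then $Y^{-1}=(V^*)^{-1}BV^{-1}$. Under either hypothesis, both $Y^{-1}$ and $Y$ have HPSD Hermitian parts. Any matrix $Z$ of order three with this property satisfies

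$$(16)\qquad \|Z\|_F^2=\tfrac12\|Z+Z^*\|_F^2-\operatorname{Re}\operatorname{tr}Z^2\le2(\operatorname{Re}\operatorname{tr}Z)^2+3\rho(Z)^2\le21\rho(Z)^2 .$$

Let $\eta=\max(|Y_{12}|,|Y_{13}|)$. By (14), the entries $Y_{22}$, $Y_{23}$ and $Y_{33}$ have modulus at most $\tau\eta$. Since $Y+Y^*$ is HPSD, $|Y_{32}+\overline{Y_{23}}|\le2\tau\eta$, and so $|Y_{32}|\le3\tau\eta$.

Choose a unit vector $x$ in the span of $e_2$ and $e_3$ with $(Yx)_1=0$. Then $\|Yx\|\le\sqrt{12}\,\tau\eta$. Also $\rho(Y^{-1})\le1/\gamma(T)$, so (16) gives

$$1\le\|Y^{-1}\|\,\|Yx\|\le16\,\tau\eta/\gamma(T).$$

Under (3), we apply (16) to $Y$. Since $\rho(Y)<2$, we get $\eta<10$, which proves the first bound.

Under (4), the matrix $Y^{-1}+(Y^{-1})^*-I$ is HPSD, and hence so is $Y+Y^*-Y^*Y$. For $j=2,3$,

$$|Y_{1j}|^2\le\|Ye_j\|^2\le2\operatorname{Re}Y_{jj}\le2\tau|Y_{1j}| .$$

Thus $\eta\le2\tau$, which proves the second bound. QED

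By (13), the two bounds have the orders $\kappa^{-1/2}$ and $\kappa^{-1}$. Both orders are attained on this family. The choice $B=\|A\|I$ satisfies (4) and has gap $1/\kappa$. For (3), take

$$Y=\frac14\begin{bmatrix}1&1&1\\-1&\tau&\tau\\-1&-\tau&\tau\end{bmatrix}.$$

It satisfies (14) and has a positive definite Hermitian part. As $\tau\to0$, two eigenvalues of $4Y$ tend to $(1\pm i\sqrt7)/2$, while $\det(4Y)=2\tau+2\tau^2$. Hence $\gamma(T)=\tau/4+O(\tau^2)$.

For the same matrices and a fixed $M>1$, Theorem 2(ii) gives a gap independent of $\tau$. When $\tau$ is small, these splittings must violate both (3) and (4).

We finish with the example that closes Schreiber's paper,

$$A(\alpha)=\begin{bmatrix}1&1&\alpha\\1&1&\alpha\\\alpha&\alpha&2\end{bmatrix},\qquad -\sqrt2<\alpha<\sqrt2 .$$

It is offered there, with $B=\operatorname{diag}(1,1,2)$, to show that an indefinite $P$ can accompany convergence. The printed eigenvalues contain a sign error. Those other than $1$ are $(-1\pm\sqrt{1+4\alpha^2})/2$, so that splitting is never convergent.

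A singular $B$ makes the intended point. With $s=(1-\alpha^2/2)^{1/2}$, take

$$B=s\begin{bmatrix}0&0&0\\0&1&0\\0&2\alpha/(1+s)&2\end{bmatrix}.$$

On the last two coordinates this is optimal accelerated overrelaxation; compare Avdelas and Hadjidimos [1981]. Let a subscript $0$ denote the trailing submatrix of order two. Then $B_0^{-1}A_0$ has trace $2$ and determinant $1$, so the iteration terminates in two steps. A real nilpotent matrix $Z$ of order two has $\|Z\|=\|Z-Z^*\|$, and this gives

$$\|T\|_A=(\det A_0)^{1/2}\,\big|(B_0^{-1})_{21}\big|=\frac{\sqrt2\,|\alpha|}{1+s}<2 .$$

The matrix $P$ is indefinite, because $P_{11}=-1$ and $\operatorname{tr}(A_0^{-1}P_0)=2$.

Two questions remain. We do not know whether the left side of (5) holds, with some constant, when $A$ is real and $B$ must be real. We also do not know whether the factor $\log(5K)$ in the Corollary has the right order when $K$ grows with $k$.
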